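# Temporal-difference learning with constant step-sizes finds every non-even ridge cost from $O(d)$ correlated samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Temporal-difference learning with a constant step-size and a nonlinear approximator is analyzed on a $d$-dimensional Gaussian autoregressive model with hidden Markov switching. The cost depends on one unknown direction of the state. For every step-size of order $1/d$, the limit of the learning dynamics as $d\to\infty$ is determined. The limit contains a drift, created by the correlation of consecutive states, which is absent from the mean update. For every bounded cost that is not even, and for almost every sufficiently wide tanh network, this drift makes the averaged iterates recover the direction in $O(d)$ steps. For even costs they do not. With independent transitions, the same problem can require arbitrarily high powers of $d$ for statistical-query and low-degree algorithms. The results include online least-squares gradient descent as a special case.

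**Keywords** Temporal-difference learning · Feature learning · Stochastic approximation · Markov switching · Single-index models

## 1. Introduction

This paper asks what a temporal-difference algorithm with a constant step-size $\gamma$ can learn from one trajectory of a Markov chain. For linear approximators, Tadić (2006) bounded the asymptotic mean-square error by a multiple of $\gamma$, and applied the bound to autoregressive (AR) models with Markov switching. Later work gave finite-time bounds (Srikant & Ying, 2019; Durmus et al., 2021). It also identified a bias of order $\gamma$, caused by the dependence between the iterate and the current state (Huo, Chen, & Xie, 2022; Huo et al., 2024). In this theory the mean update determines what is learned, and dependence contributes an error.

The situation changes when the algorithm has to find its own features. The basic test case is a ridge cost $c(u^Tx)$, where $x\in R^d$ is Gaussian and $u$ is an unknown unit vector. For independent samples, its difficulty is governed by two exponents.

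- The *information exponent* $k$ is the index of the first nonzero nonconstant Hermite coefficient of $c$. For $k\ge3$, online gradient descent needs about $d^{k-1}$ samples (Ben Arous, Gheissari, & Jagannath, 2021).
- The *generative exponent* $k_*$ is the least information exponent of a function of $c$. Statistical-query and low-degree algorithms need about $d^{k_*/2}$ samples (Damian et al., 2024).

Both exponents can be arbitrarily large.

It is shown here that, on a single trajectory, neither exponent decides what can be learned in $O(d)$ steps. The only obstruction is symmetry: ordinary TD(0) with iterate averaging can recover $u$ in $O(d)$ steps if and only if $c$ is not even. When the mean update carries no information about $u$, the signal comes entirely from the constant step-size bias.

Section 2 defines the algorithm, states the main results and compares them with earlier work. Section 3 studies an auxiliary low-dimensional Markov chain. The main results are proved in Section 4. Section 5 treats an approximator that can represent the discounted cost exactly. Section 6 gives examples that separate trajectory data from independent data.

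## 2. Main results

The algorithm is TD(0) for the approximator $f(\theta^Tx)$:

$$\theta_{n+1}=P\big(\theta_n+\gamma\,\delta_n f'(\theta_n^TX_n)X_n\big), \tag{1}$$

$$\delta_n=c(u^TX_n)+\alpha f(\theta_n^TX_{n+1})-f(\theta_n^TX_n),\qquad n\ge0. \tag{2}$$

Here $\alpha\in[0,1)$ is the discount factor, and $P(\theta)=\theta/\|\theta\|$, with $P(0)$ an arbitrary unit vector. The step-size is $\gamma=\eta/d$ for a constant $\eta>0$. The algorithm observes the states and the incurred costs, but knows neither $u$ nor $c(\cdot)$. The states follow the AR model with Markov switching

$$X_{n+1}=a_nX_n+\sigma_n\xi_{n+1},\qquad a_n=a(s_n),\quad \sigma_n=(1-a_n^2)^{1/2}, \tag{3}$$

in which the regimes $s_n$ are not observed. The estimate of $\pm u$ is the normalized average

$$\hat u_n=P(\bar\theta_n),\qquad \bar\theta_n=n^{-1}\textstyle\sum_{k<n}\theta_k .$$

Let $He_k$ be the monic Hermite polynomials and $h_k=He_k/\sqrt{k!}$. The inner product of $L^2(N(0,1))$ is denoted by $\langle\cdot,\cdot\rangle$, and $c_k=\langle c,h_k\rangle$, $f_k=\langle f,h_k\rangle$. The cost is called even if $c(z)=c(-z)$ almost everywhere. If it is not even, $k_o$ denotes the least odd $k$ with $c_k\ne0$.

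The following conditions are assumed. The regime chain and $a(\cdot),c,f,\alpha,\eta$ do not depend on $d$.

**A1.** $\{s_n\}$ is an irreducible aperiodic finite Markov chain, and $0<a(s)\le\bar a<1$ for all $s$. The vectors $X_0,\xi_1,\xi_2,\dots$ are $N(0,I_d)$, and $\theta_0$ is uniform on the unit sphere. These vectors and the regime chain are mutually independent.

**A2.** $c:R\to R$ is bounded and Borel-measurable.

**A3.** $f:R\to R$ has a bounded holomorphic extension to a strip around the real axis.

Under A1, each $X_n$ is $N(0,I_d)$, and the states alone carry no information about $u$. A single regime is allowed, and the correlations $a(s)$ may be arbitrarily weak. A2 requires no smoothness. A3 covers networks whose units share one direction, as in Bietti et al. (2022):

$$f(y)=\sum_{i=1}^p v_i\tanh(y+b_i). \tag{4}$$

The limit is expressed through an auxiliary chain. Fix $m\in(-1,1)$. Let $(\zeta_n,\zeta_n')$ be i.i.d. jointly Gaussian pairs with standard marginals and correlation $m$, independent of the regimes. The *local chain* $(s_n,y_n,z_n)$ is defined by

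$$K_n=\eta\big(c(z_n)+\alpha f(a_ny_n+\sigma_n\zeta_{n+1})-f(y_n)\big)f'(y_n), \tag{5}$$

$$y_{n+1}=a_n(y_n+K_n)+\sigma_n\zeta_{n+1},\qquad z_{n+1}=a_nz_n+\sigma_n\zeta'_{n+1}. \tag{6}$$

It describes $(\theta_n^TX_n,u^TX_n)$ while $u^T\theta_n$ is near $m$. The term $a_nK_n$ is the effect of an update on the next input to $f$.

By Lemma 1, the local chain has a unique invariant law. Let $E_m$ denote expectation for its two-sided stationary version. For $j\le n$, put $r_{j,n}=r_{n,j}=a_j\cdots a_{n-1}$, and define

$$D_n=\sum_{j<n}r_{j,n}K_j,$$

$$F(m)=E_m\big(K_0(z_0-my_0)-mK_0^2/2\big),\qquad N(m)=E_m\big(\sigma_0^2(D_0+K_0)^2\big).$$

**Theorem 1.** *Let A1–A3 hold, and let $\eta>0$ be arbitrary. The equation $\dot m=F(m)$, $m(0)=0$, has a unique solution $m:[0,\infty)\to(-1,1)$. For every $T>0$,*

$$\lim_{d\to\infty}E\max_{n\le Td}|u^T\theta_n-m(n/d)|^2=0. \tag{7}$$

*Moreover, let $w(t)=1-m^2(t)$. For $0\le t_1\le t_2$, in mean square as $d\to\infty$,*

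$$\theta_{\lfloor t_1d\rfloor}^T\theta_{\lfloor t_2d\rfloor}\to m(t_1)m(t_2)+\sqrt{w(t_1)w(t_2)}\,\exp\Big(-\int_{t_1}^{t_2}\frac{N(m(t))}{2w(t)}\,dt\Big). \tag{8}$$

**Theorem 2.** *Let A1–A3 hold. For every $T>0$, the limit*

$$\mathcal E(T)=\lim_{d\to\infty}E\big(1-(u^T\hat u_{\lfloor Td\rfloor})^2\big)$$

*exists, and the following statements hold.*

*(i) Suppose that $c$ is not even and that $f$ has the form (4) with $p\ge k_o+2$. For Lebesgue-almost every $(v,b)\in R^{2p}$, and all but finitely many $\eta\in(0,\eta_0]$, there is a constant $C<\infty$ such that*

$$\mathcal E(T)\le C/T\qquad\text{for all }T>0. \tag{9}$$

*Here $\eta_0>0$ depends only on $f$, $\sup|c|$ and $\bar a$.*

*(ii) If $c$ is even, then $\mathcal E(T)=1$ for all $f$, $\eta$ and $T$.*

Thus, in case (i), any prescribed accuracy is reached after a number of steps linear in $d$. The constant $C$ depends on the model, the network and $\eta$, and it can be large.

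Finding $u$ is the only high-dimensional part of the evaluation problem. Indeed, the discounted cost is

$$J_*(x,s)=\sum_k c_k\,E\Big(\sum_{n\ge0}\alpha^nr_{0,n}^k\,\Big|\,s_0=s\Big)h_k(u^Tx).$$

For a unit vector $\hat u$, its best approximation by a function of $(\hat u^Tx,s)$ has mean-square error at most $(1-\alpha)^{-2}\sum_kc_k^2(1-(u^T\hat u)^{2k})$. This tends to zero as $|u^T\hat u|\to1$.

High-dimensional limits of online learning with independent samples were obtained by Saad and Solla (1995), Ben Arous, Gheissari, and Jagannath (2022), and Collins-Woodfin and Paquette (2023), among others. Bordelon et al. (2023) derived learning curves for linear temporal-difference learning from independent batches of episodes. In those settings each update uses data independent of the current iterate, so the feedback in (6) does not occur.

Two lines of work are closest to Theorem 2. First, Dandi et al. (2024), Lee et al. (2024) and Arnaboldi et al. (2024) showed that reusing samples implicitly transforms the labels and can overcome the information exponent. The feedback in (6) is a related mechanism, and the obstruction from symmetry already appears in Dandi et al. (2024). Their samples are independent, however, and they do not pass the generative exponent.

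Second, random-walk data are known to help in Boolean learning (Bshouty et al., 2005). Cornacchia, Mikulincer, and Mossel (2026) proved this for gradient learning of juntas, using a loss designed for temporally correlated samples. Theorem 2 concerns the standard update, which contains a single cost value, and it classifies all bounded ridge costs.

Iterate averaging is classical (Polyak & Juditsky, 1992). Wei, Damian, and Lee (2025) used it to extract a weak signal from a diffusion on the sphere.

## 3. Preliminary results

This section concerns only the local chain. Its kernel is denoted by $\Pi_m$, and $E_{m,x}$ is expectation when it starts at $x=(s,y,z)$. Let $V(x)=1+|y|+|z|$ and $\|\mu\|_V=\sup_{|g|\le V}|\mu(g)|$. By A2 and A3, $K_n$ and $D_n$ are bounded by a constant independent of $m$.

In the stationary chain, $y_n=\bar y_n+D_n$, where $\bar y_n=\sum_{j<n}r_{j+1,n}\sigma_j\zeta_{j+1}$. Given the regimes, $\{\bar y_n\}$ and $\{z_n\}$ are centered and jointly Gaussian, with covariance $r_{j,n}$ and cross-covariance $mr_{j,n}$. Equation (5) becomes $K_n=\eta\Psi_n(D_n)$, where

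$$\Psi_n(x)=\big(c(z_n)+\alpha f(\bar y_{n+1}+a_nx)-f(\bar y_n+x)\big)f'(\bar y_n+x).$$

Define

$$Z(m)=E_m(K_0z_0),\qquad R(m)=E_m(K_0y_0+K_0^2/2),\qquad G(m)=E_m\big(K_0(\bar y_0-mz_0)\big),$$

$$\Lambda(m)=\frac{G(m)}{1-m^2}-R(m),\qquad \tau_n^J=\sum_{j=n-J}^{n-1}r_{j+1,n}\sigma_j(\zeta_{j+1}-m\zeta'_{j+1}).$$

Note that $F=Z-mR$.

*Outline of the Results of Section 3:* Lemmas 1 and 2 give the ergodic properties needed for Theorem 1. The central result is Lemma 5, which shows that $F(0)$ does not vanish. It combines an expansion in $\eta$ (Lemma 3) with an algebraic property of all non-even functions (Lemma 4).

**Lemma 1.** *For $|m|<1$, $\Pi_m$ has a unique invariant law $\nu_m$. On each compact interval $I\subset(-1,1)$, the functions $Z$ and $R$ are Lipschitz and $G$ is continuous. There are $C<\infty$ and $\kappa<1$ such that, for all $m\in I$, $x$ and $\ell\ge1$,*

$$|E_{m,x}(K_\ell z_\ell)-Z(m)|+|E_{m,x}(K_\ell y_\ell+K_\ell^2/2)-R(m)|+|E_{m,x}(K_\ell\tau_\ell^\ell)-G(m)|\le C\kappa^\ell V(x). \tag{10}$$

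**Proof:** Harris' theorem is used in the following form (Hairer & Mattingly, 2011). Suppose that a kernel $Q$ satisfies $QV\le\lambda V+B$ with $\lambda<1$. Suppose also that $Q(x,\cdot)\ge\varepsilon\mu$ on $\{V\le A\}$, where $\mu$ is a probability measure, $\varepsilon>0$ and $A>2B/(1-\lambda)$. Then $Q$ has a unique invariant law $\nu$, and $\|Q^n(x,\cdot)-\nu\|_V\le C\kappa^nV(x)$. The constants $C$ and $\kappa<1$ depend only on $\lambda,B,A,\varepsilon$.

By (6), $\Pi_mV\le\bar aV+C$. For the minorization, let $x$ range over a sublevel set of $V$, and put $y'=a_0y+\sigma_0\zeta_1$. The density of $(y',z_1)$ is bounded away from zero on bounded sets, uniformly in $x$ and $m\in I$.

The map $y'\mapsto y_1$ is the identity plus a bounded Lipschitz function, with bounds independent of $x$. It is therefore onto. Hence each Borel set $S\subset[0,1]^2$ is the image of its preimage under $(y',z_1)\mapsto(y_1,z_1)$. That preimage lies in a fixed bounded set and has measure at least $\mathrm{Leb}(S)/C$. It follows that $(y_1,z_1)\in S$ with probability at least $\varepsilon'\mathrm{Leb}(S)$.

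Choose $n_0$ such that all $n_0$-step regime transition probabilities are positive. Conditionally on the regimes, the chain at time $n_0-1$ lies in a fixed larger sublevel set with probability at least $1/2$. Applying the preceding bound to the last step gives a uniform minorization of $\Pi_m^{n_0}$ on each sublevel set. Consequently,

$$\|\Pi_m^n(x,\cdot)-\nu_m\|_V\le C\kappa^nV(x),\qquad m\in I. \tag{11}$$

The parameter $m$ enters $\Pi_m$ only through the Gaussian density of $(\zeta_1,\zeta_1')$. Hence $\|\Pi_m(x,\cdot)-\Pi_{m'}(x,\cdot)\|_V\le C|m-m'|V(x)$ on $I$. The identity

$$\nu_m-\nu_{m'}=\sum_{n\ge0}\nu_m(\Pi_m-\Pi_{m'})\Pi_{m'}^n$$

and (11) give $\|\nu_m-\nu_{m'}\|_V\le C|m-m'|$. Both $Z$ and $R$ are $\nu_m$-integrals of functions that are bounded by $CV$ and do not depend on $m$. This proves the assertions about $Z$ and $R$.

The function $g_J(x,m)=E_{m,x}(K_J\tau_J^J)$ is bounded uniformly in $J$, $x$ and $m$. For fixed $J$, it is continuous in $m\in I$, uniformly in $x$, by the same property of the Gaussian density. Discarding all but the last $J$ terms of $\bar y_0-mz_0$, or of $\tau_\ell^\ell$, causes an $L^2$ error at most $\bar a^J$. Therefore

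$$|G(m)-\nu_m(g_J(\cdot,m))|+|E_{m,x}(K_\ell\tau^\ell_\ell)-\Pi_m^{\ell-J}g_J(x,m)|\le C\bar a^J.$$

So $G$ is continuous. Taking $J=\lfloor\ell/2\rfloor$ and using (11) completes (10), after increasing $\kappa$. □

**Lemma 2.** *The equation $\dot m=F(m)$, $m(0)=0$, has a unique global solution in $(-1,1)$, and $w=1-m^2$ satisfies*

$$\dot w=2w\Lambda(m)+N(m). \tag{12}$$

*Suppose that $f$ is not constant, and that $c$ is almost everywhere equal to neither $f(\cdot)$ nor $f(-\,\cdot)$. Then $N_0=\inf_{|m|<1}N(m)>0$.*

**Proof:** Since $D_1=a_0(D_0+K_0)$, stationarity gives

$$N=E_m(K_0^2+2K_0D_0),\qquad \|D_0\|_2\le\bar a\|D_0+K_0\|_2.$$

Thus $\|K_0\|_2\le(1+\bar a)\|D_0+K_0\|_2$, and

$$N(m)\ge\varrho\|K_0\|_2^2,\qquad \varrho=(1-\bar a)/(1+\bar a). \tag{13}$$

The first identity also gives $R=G+mZ+N/2$. Therefore $\dot w=-2mF=2G-2wR+N$, which is (12).

Now $|G|\le\sqrt w\,\|K_0\|_2$, so (13) yields $2G+N\ge-w/\varrho$. Since $R$ is bounded on $(-1,1)$, we get $\dot w\ge-Cw$. The local solution, which is unique by Lemma 1, therefore cannot reach $\pm1$ in finite time.

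For the last assertion, $\Psi_0$ is uniformly Lipschitz on $R$, and $\|D_0\|_2\le\|K_0\|_2/(1-\bar a)$. Hence $\eta\|\Psi_0(0)\|_2\le C\|K_0\|_2$. Write $\bar y_0=mz_0+\sqrt{1-m^2}\,g$, with $g$ an independent standard normal variable. This shows that $\|\Psi_0(0)\|_2$ extends continuously to $m\in[-1,1]$.

As $f'\ne0$ almost everywhere, this norm can vanish only if

$$c(z_0)+\alpha f(a_0\bar y_0+\sigma_0\zeta_1)=f(\bar y_0)\qquad w.p.1.$$

Because $f$ is not constant, this forces $\alpha=0$ and then $m=\pm1$. That case is excluded by hypothesis. So the norm has a positive minimum, and (13) applies. □

Call $(\mathfrak t,\mathbf n)$ a *timed tree* of size $L$ if $\mathfrak t$ is a rooted tree on $\{1,\dots,L\}$ and $\mathbf n=(n_1,\dots,n_L)$ is an integer vector with two properties: the root has time $0$, and $n_l<n_i$ whenever $l$ is a child of $i$. Let $j_i$ be the number of children of $i$, and let $r(\mathfrak t,\mathbf n)$ be the product of $r_{n_l,n_i}$ over all edges. For fixed $L$, the sum of $r(\mathfrak t,\mathbf n)$ over all timed trees is bounded by a deterministic constant.

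**Lemma 3.** *There is $\eta_0>0$, depending only on $f$, $\sup|c|$ and $\bar a$, such that $K_0$ and $D_0$ can be realized as uniformly bounded holomorphic functions of $\eta$ on $|\eta|<2\eta_0$. The coefficient of $\eta^L$ in $K_0$ is*

$$\frac1{L!}\sum_{(\mathfrak t,\mathbf n)}r(\mathfrak t,\mathbf n)\prod_{i=1}^L\Psi_{n_i}^{(j_i)}(0). \tag{14}$$

**Proof:** By A2 and A3, there are $\varepsilon\in(0,1/2]$ and $M<\infty$ such that every $\Psi_n$ is holomorphic near the disc $|x|\le\varepsilon$, with $|\Psi_n|,|\Psi_n'|\le M$ on it. Set $\eta_0=\varepsilon(1-\bar a)/(2M)$. For $|\eta|<2\eta_0$, the map

$$\{D_n\}\mapsto\Big\{\eta\sum_{j<n}r_{j,n}\Psi_j(D_j)\Big\}$$

is a $1/2$-contraction of the ball of radius $\varepsilon$ in complex $\ell^\infty$. Its iterates, started at zero, are holomorphic in $\eta$ and converge uniformly.

For real $\eta$, the fixed point is stationary, and $D_n$ depends only on the regimes and noise up to time $n$. Thus $(s_n,\bar y_n+D_n,z_n)$ is the stationary local chain.

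Faà di Bruno's formula at $\eta=0$ gives

$$\partial_\eta^LK_n=L\sum_{\mathcal Q}\Psi_n^{(|\mathcal Q|)}(0)\prod_{S\in\mathcal Q}\ \sum_{j<n}r_{j,n}\,\partial_\eta^{|S|}K_j,$$

where $\mathcal Q$ runs over the partitions of a set with $L-1$ elements. The factor $L$ chooses the root, and $\mathcal Q$ chooses the vertex sets of its subtrees. Induction on $L$ yields (14). □

**Lemma 4.** *Suppose that $c$ is not even. Join two nonnegative integers $j,k$ by an edge when $\langle h_j,ch_k\rangle\neq0$. Then $0$ and $1$ are connected by a path with at most $k_o+2$ edges.*

**Proof:** Write $n=k_o$, $C_i=\langle c,He_i\rangle$ and $e(j,k)=\langle He_j,cHe_k\rangle$. The product formula

$$He_jHe_k=\sum_i i!\binom ji\binom ki He_{j+k-2i}$$

and the minimality of $n$ give

$$e(j,k)=\begin{cases}C_n,& j+k=n,\\ C_{n+2}+jk\,C_n,& j+k=n+2,\\ C_{n+4}+jk\,C_{n+2}+\tfrac12jk(jk-n-3)\,C_n,& j+k=n+4.\end{cases} \tag{15}$$

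List the integers $0,\dots,n+2$ in the order

$$n+2,\ 0,\ n,\ 2,\ n-2,\ \dots,\ n-1,\ 1,\ n+1,$$

so that the sums of neighbors alternate between $n+2$ and $n$. Neighbors with sum $n$ are joined. The neighboring pairs with sum $n+2$ have distinct products, so at most one of them is not joined. If there is no such gap between $0$ and $1$, the proof is finished.

Otherwise, let the gap be $(k,j)$, with $k$ odd and $j$ even. Then $C_{n+2}=-jkC_n$. Around the gap, the list reads

$$\dots,\ k+2,\ j-2,\ k\ \mid\ j,\ k-2,\ j+2,\ \dots$$

Each side is connected, and both pairs $(k+2,j)$ and $(k,j+2)$ cross the gap. By (15),

$$e(k+2,j)-e(k,j+2)=(j-k)(n+1)C_n\ne0.$$

So at least one of these pairs is an edge. The graph on the $n+3$ listed vertices is therefore connected. □

**Lemma 5.** *Suppose that $c$ is not even and that $f$ has the form (4) with $p\ge k_o+2$. For almost every $(v,b)$, $F(0)\ne0$ for all but finitely many $\eta\in(0,\eta_0]$.*

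**Proof:** Let $L\le p$ be the length of a path given by Lemma 4. By Lemma 3, $F(0)=E_0(K_0z_0)$ is holomorphic on $|\eta|<2\eta_0$. It suffices to show that its coefficient of $\eta^L$ is nonzero for almost every $(v,b)$.

*Step 1: isolating one monomial.* By (14), this coefficient is a polynomial in $v$. Each $\Psi_n(x)$ is the sum of $c(z_n)f'(\bar y_n+x)$, which is linear in $v$, and a term quadratic in $v$. Only the linear terms contribute to the monomial $v_1\cdots v_L$. The $L!$ ways of assigning units to vertices contribute equally. With $\varphi=\tanh'$, the coefficient of this monomial is therefore

$$U(b)=E_0\sum_{(\mathfrak t,\mathbf n)}r(\mathfrak t,\mathbf n)\,z_0\prod_{i=1}^Lc(z_{n_i})\,\varphi^{(j_i)}(\bar y_{n_i}+b_i).$$

All derivatives of $\varphi$ are integrable on $R$ and bounded on a strip. Hence $U$ is integrable and real-analytic on $R^L$. If $U\not\equiv0$, then for almost every $b$ the polynomial in $v$ is nonzero, and Fubini's theorem finishes the proof.

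*Step 2: the Fourier transform.* The transform of $\varphi^{(j)}(y+\cdot)$ is $(\mathrm i\omega)^je^{\mathrm i\omega y}\hat\varphi(\omega)$. At $m=0$, the sequences $\bar y$ and $z$ are independent given the regimes. Define

$$\Gamma(\mathbf n)=(r_{n_i,n_l})_{i,l\le L},\qquad B_{\mathbf n}=E_0\Big(z_0\prod_ic(z_{n_i})\,\Big|\,\{s_k\}\Big).$$

The admissible vectors $\mathbf n$ have one zero entry and all other entries negative. For fixed $\mathbf n$, a tree is specified by choosing, for each non-root vertex, any parent with a later time. Thus $\hat U(\omega)=\mathrm i^{L-1}S(\omega)\prod_i\hat\varphi(\omega_i)$, where

$$S(\omega)=E_0\sum_{\mathbf n}B_{\mathbf n}Q_{\mathbf n}(\omega)\,e^{-\omega^T\Gamma(\mathbf n)\omega/2},\qquad Q_{\mathbf n}(\omega)=\prod_{l:\,n_l<0}\ \sum_{i:\,n_i>n_l}\omega_i\,r_{n_l,n_i}.$$

The series converges absolutely and locally uniformly for complex $\omega$, so $S$ is entire. Since $\hat\varphi(0)\ne0$, it remains to prove that $S\not\equiv0$.

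If $L=1$, then $S(\omega)=c_1e^{-\omega^2/2}$ with $c_1\ne0$. Let $L\ge2$, and suppose that $S\equiv0$.

*Step 3: separating the correlation matrices.* The matrices $\Gamma(\mathbf n)$ take countably many values. For each value $\Gamma$, let

$$W_\Gamma(\omega)=E_0\sum_{\mathbf n}B_{\mathbf n}Q_{\mathbf n}(\omega)\,1_{\{\Gamma(\mathbf n)=\Gamma\}}.$$

This is a homogeneous polynomial of degree $L-1$, and $\sum_\Gamma|W_\Gamma(\omega)|<\infty$. Evaluating $S$ at $\sqrt{2t}\,\omega$ gives

$$\sum_\Gamma W_\Gamma(\omega)\,e^{-t\,\omega^T\Gamma\omega}=0,\qquad t>0.$$

For almost every real $\omega$, the numbers $\omega^T\Gamma\omega$ are distinct. A finite signed measure on $[0,\infty)$ is determined by its Laplace transform. Hence every $W_\Gamma$ vanishes almost everywhere, and so identically.

Choose a cycle of the regime chain with positive probability, and let $\hat a\in(0,1)$ be the product of $a(\cdot)$ along it. Take arbitrary $\rho_1,\dots,\rho_{L-1}\in\{\hat a,\hat a^2,\dots\}$. Let $\Gamma$ be the correlation matrix with $\Gamma_{il}=\rho_i\cdots\rho_{l-1}$ for $i<l$.

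The numbers $-\log r_{j,n}$ are distances between points of a line that are ordered as the times. Such distances determine the order up to reversal. So $\Gamma(\mathbf n)=\Gamma$ implies

$$0=n_1>\dots>n_L\qquad\text{or}\qquad 0=n_L>\dots>n_1 .$$

Evaluate $W_\Gamma$ at $\omega=(1,0,\dots,0)$. In the second case, $Q_{\mathbf n}$ has the factor $\omega_L$ and vanishes. In the first case, $Q_{\mathbf n}=\prod_{l\ge2}\Gamma_{1l}>0$. Moreover, given the regimes, $z_{n_1},\dots,z_{n_L}$ is then a Gaussian Markov chain with consecutive correlations $\rho_i$. By Mehler's formula, $B_{\mathbf n}$ equals

$$B(\rho)=\sum_{k_1,\dots,k_{L-1}\ge0}\langle h_1,ch_{k_1}\rangle\langle h_{k_1},ch_{k_2}\rangle\cdots\langle h_{k_{L-1}},ch_0\rangle\,\rho_1^{k_1}\cdots\rho_{L-1}^{k_{L-1}}. \tag{16}$$

The first case has positive probability for a suitable $\mathbf n$, because the regimes can repeat the chosen cycle. Thus $W_\Gamma\equiv0$ implies $B(\rho)=0$.

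*Step 4: the contradiction.* The coefficients in (16) are bounded, so $B$ is holomorphic in the unit polydisc. It vanishes on a product of sets accumulating at zero. By the identity theorem, applied in one variable at a time, all its coefficients vanish. But the path from Lemma 4 supplies a nonzero coefficient. □

## 4. Mean-square error analysis

Theorems 1 and 2 are proved in this section. Let $\mathcal F_n=\sigma(\theta_0,X_k,s_k:k\le n)$, and write

$$m_n=u^T\theta_n,\quad \theta_n^\perp=\theta_n-m_nu,\quad \tilde y_n=\theta_n^TX_n,\quad z_n=u^TX_n,\quad \tilde K_n=\eta\delta_nf'(\tilde y_n).$$

The symbol $O(\epsilon)$ denotes a random quantity whose $L^q$ norm is at most $C_q\epsilon$ for every finite $q$, uniformly in time and in $d$. In $O_\ell(\epsilon)$, the constants may also depend on $\ell$.

*Outline of the Results of Section 4:* Lemma 6 shows that $\tilde y_n$ nearly obeys (6). Lemma 7 uses this to replace the increments of $\theta_n$ by their stationary averages. The argument is a form of the averaging method of stochastic approximation (Kushner & Yin, 1997).

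**Lemma 6.** *We have $\tilde y_n=O(1)$, $\|\theta_{n+1}-\theta_n\|=O(d^{-1/2})$, and*

$$\tilde y_{n+1}=a_n(\tilde y_n+\tilde K_n)+\sigma_n\theta_n^T\xi_{n+1}+O(d^{-1/2}), \tag{17}$$

$$\theta_{n+1}-\theta_n=d^{-1}\big(\tilde K_nX_n-(\tilde K_n\tilde y_n+\tilde K_n^2/2)\theta_n\big)+O(d^{-3/2}). \tag{18}$$

**Proof:** Let $\lambda_n=\|\theta_n+\tilde K_nX_n/d\|$. Then

$$\theta_{n+1}=\theta_n+\tilde K_nX_n/d+(1-\lambda_n)\theta_{n+1}, \tag{19}$$

$$\tilde y_{n+1}=a_n\tilde y_n+\sigma_n\theta_n^T\xi_{n+1}+\tilde K_nX_n^TX_{n+1}/d+(1-\lambda_n)\tilde y_{n+1}. \tag{20}$$

Since $\tilde K_n$ is bounded, $|1-\lambda_n|\le C\|X_n\|/d$. So the last two terms of (20) are bounded by $C\|X_n\|\|X_{n+1}\|/d=O(1)$. The variables $\tilde y_0$ and $\theta_n^T\xi_{n+1}$ are standard normal. Hence $\|\tilde y_{n+1}\|_q\le\bar a\|\tilde y_n\|_q+C_q$, and $\tilde y_n=O(1)$.

By A1, $\|X_n\|^2/d=1+O(d^{-1/2})$ and $X_n^TX_{n+1}/d=a_n+O(d^{-1/2})$. Therefore

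$$\lambda_n^2-1=d^{-1}(2\tilde K_n\tilde y_n+\tilde K_n^2)+O(d^{-3/2}).$$

Using $|\lambda_n-1|\le|\lambda_n^2-1|$ and $2(\lambda_n-1)=\lambda_n^2-1-(\lambda_n-1)^2$, we get

$$\lambda_n-1=d^{-1}(\tilde K_n\tilde y_n+\tilde K_n^2/2)+O(d^{-3/2}).$$

Substitution into (19) and (20) proves the remaining assertions. □

**Lemma 7.** *Fix $T>0$ and a compact interval $I\subset(-1,1)$. Let $n_I$ be the first $n$ with $m_n\notin I$. Let $n_0=n_0(d)$ be deterministic, and let $e$ be either $u$ or $\theta_{n_0}^\perp$. Put $\Phi_k=F(m_k)u+\Lambda(m_k)\theta_k^\perp$. Then, in probability as $d\to\infty$,*

$$\max_{n_0\le n\le\min(n_I,Td)}\Big|e^T(\theta_n-\theta_{n_0})-\frac1d\sum_{k=n_0}^{n-1}e^T\Phi_k\Big|\to0,$$

*where an empty maximum is zero.*

**Proof:** We have $e^TX_{n_0}=O(1)$, and $e$ is $\mathcal F_{n_0}$-measurable with $\|e\|\le1$. By (3), $e^TX_n=O(1)$ for $n\ge n_0$. Hence

$$H_n=\tilde K_ne^TX_n-(\tilde K_n\tilde y_n+\tilde K_n^2/2)e^T\theta_n=O(1).$$

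Fix $\ell\ge1$. We make three successive replacements of $e^T(\theta_n-\theta_{n_0})$. Each has an error whose maximum over $n\le Td$ is $O_\ell(d^{-1/2})$.

1. By (18), it can be replaced by $d^{-1}\sum_{k=n_0}^{n-1}H_k$.
2. Each $H_k$ can be replaced by $H_{k+\ell}$. The error is at most $2\ell d^{-1}\max_{n_0\le k\le Td+\ell}|H_k|$.
3. Each $H_{k+\ell}$ can be replaced by $E(H_{k+\ell}|\mathcal F_k)$. Along each residue class of $k$ modulo $\ell+1$, the differences are martingale differences of size $O(1)$, and the Burkholder–Davis–Gundy inequality applies.

It remains to compute $E(H_{k+\ell}|\mathcal F_k)$ on $\{m_k\in I\}$. Start (5), (6) at time $k$ from $(s_k,\tilde y_k,z_k)$, using the actual regimes and

$$\zeta_j=\theta_k^T\xi_j,\qquad \zeta_j'=u^T\xi_j,\qquad j>k.$$

Given $\mathcal F_k$, this is the local chain with parameter $m_k$. Its $z$-component is exactly $u^TX_j$, so it sees the same costs as the algorithm.

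For $k\le j\le k+\ell$, the vector $\xi_{j+1}$ is independent of $\theta_j-\theta_k$. Lemma 6 thus gives $(\theta_j-\theta_k)^T\xi_{j+1}=O_\ell(d^{-1/2})$. The right-hand side of (5) is Lipschitz in $(y_n,\zeta_{n+1})$, uniformly in $z_n$. By (17) and induction, $\tilde y_j-y_j$ and $\tilde K_j-K_j$ are $O_\ell(d^{-1/2})$ on this time interval. Consequently,

$$H_{k+\ell}=K_{k+\ell}\,e^TX_{k+\ell}-(K_{k+\ell}y_{k+\ell}+K_{k+\ell}^2/2)\,e^T\theta_k+O_\ell(d^{-1/2}).$$

If $e=u$, (10) now gives

$$E(H_{k+\ell}|\mathcal F_k)=e^T\Phi_k+O(\kappa^\ell)+O_\ell(d^{-1/2})\qquad\text{on }\{m_k\in I\}. \tag{21}$$

If $e=\theta_{n_0}^\perp$, write

$$e^TX_{k+\ell}=r_{k,k+\ell}\,e^TX_k+\sum_{j=k}^{k+\ell-1}r_{j+1,k+\ell}\,\sigma_j\,e^T\xi_{j+1}.$$

The first term is $O(\bar a^\ell)$, and we may assume $\kappa\ge\bar a$. Condition on $\mathcal F_k$, the regimes, and all $(\zeta_j,\zeta_j')$. Since $e\perp u$, the conditional mean of $e^T\xi_j$ is

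$$\frac{e^T\theta_k}{1-m_k^2}\,(\zeta_j-m_k\zeta_j').$$

The last two estimates in (10) then give (21) in this case as well.

Sum (21) over $k<\min(n_I,Td)$ and divide by $d$. The expectation of the maximum in the lemma has upper limit at most $CT\kappa^\ell$ as $d\to\infty$. Since $\ell$ is arbitrary, the assertion follows. □

**Proof of Theorem 1:** The solution $m(\cdot)$ is provided by Lemma 2. Choose $I$ containing $m([0,T])$ in its interior. We have $m_0\to0$ in probability, and $F$ is Lipschitz on $I$. Lemma 7 with $e=u$, $n_0=0$ and Gronwall's inequality give

$$\max_{n\le\min(n_I,Td)}|m_n-m(n/d)|\to0$$

in probability. This includes the exit time, so $n_I>Td$ with probability tending to one. Since $|m_n|\le1$, (7) follows.

Next take $T>t_2$, $n_0=\lfloor t_1d\rfloor$ and $e=\theta_{n_0}^\perp$. Then $e^T\theta_{n_0}\to w(t_1)$ and $e^T\Phi_k=\Lambda(m_k)e^T\theta_k$. By Lemma 7, (7), the continuity of $\Lambda$ and Gronwall's inequality,

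$$e^T\theta_{\lfloor t_2d\rfloor}\to w(t_1)\exp\int_{t_1}^{t_2}\Lambda(m(t))\,dt$$

in probability, and hence in mean square. By (12), $\Lambda=(\dot w-N)/(2w)$, which gives (8). □

**Proof of Theorem 2:** Let $q(t_1,t_2)>0$ be the second term on the right-hand side of (8), and let $n=\lfloor Td\rfloor$. By Theorem 1 and bounded convergence, in probability,

$$u^T\bar\theta_n\to M_T=\frac1T\int_0^Tm(t)\,dt,$$

$$\|\bar\theta_n-(u^T\bar\theta_n)u\|^2\to V_T=\frac2{T^2}\int_0^T\!\!\int_{t_1}^Tq(t_1,t_2)\,dt_2\,dt_1 .$$

Since $V_T>0$, the limit $\mathcal E(T)$ exists and equals

$$\mathcal E(T)=\frac{V_T}{V_T+M_T^2}. \tag{22}$$

(i) For fixed $b$, the vectors $v$ that violate the hypothesis of the last part of Lemma 2 lie in at most three proper affine subspaces. Exclude these parameters, together with the exceptional parameters and step-sizes of Lemma 5. Then $N_0>0$ and $F(0)\neq0$.

Since $w\le1$, we have $q(t_1,t_2)\le e^{-N_0(t_2-t_1)/2}$. Thus $V_T\le4/(N_0T)$.

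The function $m(\cdot)$ is a nonconstant solution of a scalar autonomous equation with a locally Lipschitz right-hand side, so it is strictly monotone. Hence $|M_T|\ge|m(1)|/2>0$ for $T\ge2$. Now (22) gives (9) with

$$C=\max\{2,\ 16/(N_0\,m^2(1))\}.$$

(ii) If $c$ is even and $m=0$, changing the signs of all $z_n$ and $\zeta'_n$ preserves the transition law of the local chain and leaves $K_n$ unchanged. By uniqueness of the invariant law, $F(0)=E_0(K_0z_0)=0$. Hence $m(\cdot)\equiv0$, and (22) equals one. □

## 5. Special case

Suppose that there is one regime, with correlation $a$, and that the approximator is exact:

$$c(z)=f(z)-\alpha Ef\big(az+\sqrt{1-a^2}\,\zeta\big),\qquad \zeta\sim N(0,1). \tag{23}$$

Then $J_*(x)=f(u^Tx)$ and $c_k=(1-\alpha a^k)f_k$. In this case the iterates themselves can reach an error linear in the step-size, without averaging. This is a counterpart of the bound of Tadić (2006) for a nonlinear approximator started at random.

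**Corollary 1.** *Let A1, A3 and (23) hold. Suppose that $f_1=0$ and that $f_lf_{l+1}\ne0$ for some $l$. For every sufficiently small $a>0$, there are $C<\infty$ and $\eta_1>0$ such that, for all $\eta\in(0,\eta_1)$,*

$$\lim_{t\to\infty}\lim_{d\to\infty}E\|\theta_{\lfloor td\rfloor}-u\|^2\le C\eta .$$

**Proof:** By Lemma 3 and Cauchy's estimates,

$$|F(m)-\eta F_1(m)-\eta^2F_2(m)|\le C\eta^3$$

uniformly in $m$, with $F_2$ bounded. Writing $\bar y=mz+\sqrt{1-m^2}\,g$, where $g$ is an independent copy of the sequence $z$, shows that $F_2$ is continuous.

The variable $z_0-m\bar y_0$ is independent of $(\bar y_0,\bar y_1)$. Gaussian integration by parts therefore gives

$$F_1(m)=E_m\big(c(z_0)f'(\bar y_0)(z_0-m\bar y_0)\big)=(1-m^2)\sum_{k\ge1}k(1-\alpha a^k)f_k^2\,m^{k-1}.$$

By (14), $F_2(0)=\sum_{j\ge1}a^jE_0(z_0\Psi_0'(0)\Psi_{-j}(0))$. Since $c_1=0$, only the terms containing two costs survive. Thus $F_2(0)=\sum_{j\ge1}a^jA_1(a^j)A_2(a^j)$, where

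$$A_1(r)=(1+r)\sum_{k\ge0}\sqrt{k+1}\,c_kc_{k+1}r^k,\qquad A_2(r)=\sum_{k\ge1}k\sqrt{k+1}\,f_kf_{k+1}r^{k-1}.$$

Take $l$ minimal. For small $a$ and all $r\in(0,a]$, the term $k=l$ dominates both series. So both have the sign of $f_lf_{l+1}$, and $F_2(0)>0$.

Choose $m_*\in(0,1)$ such that $F_2\ge F_2(0)/2$ on $[0,m_*]$. As $F_1\ge0$ there, $F>0$ on this interval for small $\eta$. On $[m_*,1)$, we have $F(m)\ge\varepsilon\eta(1-m)-C\eta^2$ for some $\varepsilon>0$. Hence $m(t)$ increases to a limit that is at least $1-C\eta/\varepsilon$. The assertion follows from (7) and $\|\theta_n-u\|^2=2-2m_n$. □

The information exponent in Corollary 1 can be arbitrarily large. Indeed, a polynomial multiple of $e^{-y^2}$ satisfies A3 and can be given any finite list of initial Hermite coefficients.

## 6. Examples

### 6.1. Independent transitions

Suppose that the pairs $(X_n,X_{n+1})$ in (1), (2) are replaced by independent copies of a stationary transition. This is the usual idealization of experience replay, and it leaves the mean update unchanged.

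**Lemma 8.** *With independent transitions and $c_1=0$, we have $\max_{n\le Td}|u^T\theta_n|\to0$ in probability, for every $f$ satisfying A3 and all $\eta,T>0$.*

**Proof:** Now $\tilde y_n$ is exactly standard normal, and (18) remains valid. Given the past, the inner product of $u$ with the leading term of (18) has mean $F^\circ(m_n)/d$, where

$$F^\circ(m)=E_m\big(\eta\Psi_0(0)(z_0-m\bar y_0)-m\eta^2\Psi_0^2(0)/2\big).$$

This Gaussian integral is smooth in $m\in(-1,1)$, and $F^\circ(0)=\eta c_1\langle f',1\rangle=0$. Doob's and Gronwall's inequalities finish the proof. □

Lemma 8 is an instance of the phenomenon described by Ben Arous et al. (2021). It shows that, for $c_1=0$, Theorem 2(i) depends on processing the transitions along the trajectory.

### 6.2. Two-valued costs with large generative exponent

By the theorem of Hobby and Rice (1965), any finite family of integrable functions on an interval is orthogonal to some $\pm1$-valued step function. Fix $k$. Apply this on $(0,\infty)$, with Gaussian weight, to the odd Hermite polynomials of degree at most $k$. Extend the step function to an odd function $c$ on $R$.

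Then $c_j=0$ for all $j\le k$. Every function of a two-valued $c$ is affine in $c$, so the generative exponent exceeds $k$.

The successor state in an independent transition can be simulated without knowing $u$. Independent transitions are therefore equivalent to independent samples of $(X,c(u^TX))$. The statistical-query and low-degree lower bounds of Damian et al. (2024) apply to them, with an exponent larger than $k/2$. On a trajectory of (3), Theorem 2(i) recovers $u$ in $O(d)$ steps, for every $k$.

The order $d$ cannot be improved for these costs. Let $u$ be uniform on the sphere. Given the states and its own randomness, an estimator based on $n$ costs has at most $2^n$ possible values. The bound $2e^{-d\varepsilon^2/2}$ on the measure of two opposite spherical caps then gives

$$\Pr(|u^T\hat u|\ge\varepsilon)\le2^{n+1}e^{-d\varepsilon^2/2}.$$

Finally, for $\alpha=0$, (1) is online spherical gradient descent on the squared error $(c(u^TX_n)-f(\theta^TX_n))^2/2$. The same separation therefore holds for ordinary regression with autoregressive inputs.

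## 7. Conclusion

The high-dimensional limit of nonlinear TD(0) with a constant step-size has been determined for a Gaussian AR model with hidden Markov switching. The dependence between the iterate and the current state produces a drift that combines costs observed at different times. For generic networks and small step-sizes of order $1/d$, this drift reveals the direction of every bounded non-even ridge cost in $O(d)$ steps, whatever its information and generative exponents. For even costs, it vanishes at the initial point. The analysis does not cover eligibility traces, costs depending on several directions, or even costs on longer time scales.
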